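\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Pricing contingent claims when the seller learns from her own cash account: duality and a two-thirds law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who cannot see stock prices can still see what each of her orders cost. We study superhedging in discrete time when this one number per date is added to her information. The filtration then depends on the strategy, and the price need not be convex. For non-negative integrable prices we compute the conjugate dual problem. Without short selling constraints, it is the dual problem of a seller who sees all prices one period late. Our main result concerns at-the-money calls on $N$ stocks with independent uniform increments, sold by an agent with no other information. If there are at least $N$ periods then, up to absolute constants, the price of a book of such calls is the $\ell^{2/3}$ quasi-norm of the individual prices, while the dual value is their sum. For equal positions the two differ by a factor of order $\sqrt N$. In contrast, there is no duality gap if the market is arbitrage free under full information and the conditional laws of the price vector are carried by sets of Hausdorff dimension less than one. This can fail in dimension one.
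\end{abstract}

\section{Introduction}

This paper concerns a seller who has to hedge a claim without observing the prices at which she trades. Two conventions are in use for her cash account. Dahl~\cite{Dahl} requires the whole portfolio, cash included, to be adapted to the seller's filtration $(\mc{G}_t)_t$. The seller may then place only orders whose cost she knows in advance. Kabanov and Stricker~\cite{KS} require only the stock holdings to be adapted. Any order is then allowed, but the seller never looks at the resulting balance. In both cases the account teaches her nothing. We ask what the claim costs if she may place any order and \emph{read the bill afterwards}.

An order now has two uses. It adjusts the hedge, and it measures one linear functional of the price vector. Our main result, Theorem~\ref{thm:main}, determines up to absolute constants what these measurements are worth to the seller of a book of options. Let $B_i$ be a position in at-the-money calls on stock $i$, let the $N$ stocks have independent uniform increments over $T\ge N$ periods, and let the bills be the only source of information. Then the seller's price $\pi$ and the value $\beta$ of its conjugate dual satisfy
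\[
\pi\Big(\sum_i B_i\Big)\asymp\Big(\sum_i \pi(B_i)^{2/3}\Big)^{3/2},
\qquad
\beta\Big(\sum_i B_i\Big)\asymp\sum_i \pi(B_i).
\]
Here $\asymp$ means equality up to absolute constants. The theorem also covers $T<N$, and it holds under any short selling constraints.

The other results are as follows.
\begin{itemize}
\item We identify the dual problem for general non-negative integrable prices and general $(\mc{G}_t)_t$. Its martingale conditions are those of a seller who also sees all prices one period late. Its super-martingale conditions, which come from short selling constraints, can be strictly weaker (Theorem~\ref{thm:dual} and Example~\ref{ex:disc}).
\item Under absence of arbitrage for a fully informed trader, strong duality holds if a dense set of orders reveals the price vector at each date. This includes one stock, and all conditional laws of dimension less than one (Theorem~\ref{thm:strong}). In a class of three-period markets the condition is also necessary, and is equivalent to subadditivity of $\pi$ (Theorem~\ref{thm:converse}).
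\item In the binomial market with integer orders of bounded size, the lower bound of the main theorem persists up to a logarithmic factor (Theorem~\ref{thm:binomial}).
\end{itemize}

Arbitrage theory under a fixed restricted filtration is developed in \cite{KS}, by Bouchard~\cite{Bouchard} for transaction costs, and by Cuchiero, Klein and Teichmann~\cite{CKT} in continuous time. Schwab~\cite[Section 2.3]{Schwab} points out that the two conventions for cash are different. The closest quantitative results are due to Ichiba and Mousavi~\cite{IM} and Dolinsky and Zouari~\cite{DZ}. For one binomial stock and convex payoffs, they show that a fixed delay raises the volatility in the scaling limit of superhedging prices. In all these works the filtration is given in advance, so the price is subadditive. No such model can reproduce the two-thirds law, even up to constants independent of $N$.

Learning from the outcome of one's own action is familiar from bandit linear optimization, see Dani, Hayes and Kakade~\cite{DHK}. Dividing observations among several processes is the subject of sensor scheduling, see Le Ny, Feron and Dahleh~\cite{LFD}. We have not found the corresponding superhedging problem in the literature.

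Section~\ref{sec:model} sets up the problem and derives its dual. Section~\ref{sec:main} proves the two-thirds law. Section~\ref{sec:strong} treats strong duality, and Section~\ref{sec:end} lists some open questions. The appendix contains the duality result for a fixed filtration that we need.

\section{Pricing with information from the cash account}
\label{sec:model}

Let $(\Omega,\mc{F},P)$ be a complete probability space with filtrations $\mc{G}_t\subseteq\mc{F}_t$, $t=0,\dots,T$. Both contain the null sets, and $\mc{F}_0$ is trivial. There is a bond with constant price $1$, and there are $N$ stocks. Their prices $S(t)=(S_1(t),\dots,S_N(t))$ are non-negative, integrable and $(\mc{F}_t)_t$-adapted. We write $\Delta S(t)=S(t)-S(t-1)$, $\one=(1,\dots,1)$, and $|\cdot|$ for the Euclidean norm.

The stocks in $I_1\subseteq\{1,\dots,N\}$ cannot be sold short, and $I_2$ denotes the remaining ones. The stock holdings $H(t)$, $0\le t\le T-1$, therefore take values in
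\[
C:=\{h\in\R^N: h_j\ge0 \mbox{ for } j\in I_1\}.
\]
At date $t\ge1$ the seller places the \emph{order} $\Delta H(t)$, and her cash account is then debited by the \emph{bill}
\[
Y(t):=\Delta H(t)\cdot S(t).
\]
When she chooses $H(t)$, her information is
\[
\mc{G}^H_t:=\mc{G}_t\vee\sigma\big(Y(s):1\le s<t\big).
\]
A $C$-valued process $H$ is \emph{admissible} if each $H(t)$ is $\mc{G}^H_t$-measurable. Its gain is $G(H):=\sum_{t=0}^{T-1}H(t)\cdot\Delta S(t+1)$. The seller's price of a claim $B\in L^1$ is
\begin{equation}\label{eq:primal}
\pi(B):=\inf\{v\in\R:\ v+G(H)\ge B \mbox{ a.s.\ for some admissible } H\}.
\end{equation}
Positive multiples of admissible strategies are admissible. Sums need not be, since two orders placed together produce only one bill.

Define the delayed filtration
\[
\mc{D}_t:=\mc{G}_t\vee\sigma\big(S(s):s<t\big),
\]
and let $\pi_{\mc{D}}$ be the price obtained by using all $C$-valued $(\mc{D}_t)_t$-adapted strategies in \eqref{eq:primal}. By induction, $\mc{G}_t^H\subseteq\mc{D}_t$ for admissible $H$. Hence $\pi_{\mc{D}}\le\pi$.

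As in \cite{Dahl}, we form the dual problem by Rockafellar's method~\cite{Rockafellar}. Perturbing the claim in $L^1$ and pairing with $L^\infty$ gives the dual value
\[
\beta(B):=\sup_{y\in L^\infty}\big\{\E[yB]-\pi^*(y)\big\},\qquad
\pi^*(y):=\sup_{Z\in L^1}\big\{\E[yZ]-\pi(Z)\big\}.
\]
Clearly $\beta\le\pi$.

\subsection{Two lemmas}

The first lemma is weak duality for unbounded strategies.

\begin{lemma}\label{lem:weak}
On some probability space, let $S$ and $Z$ be integrable and let $H$ be adapted to a filtration $(\mc{E}_t)_t$. Suppose that $H(t)\cdot\E[\Delta S(t+1)|\mc{E}_t]\le0$ for all $t$. If $v+G(H)\ge Z$ a.s., then $v\ge\E[Z]$.
\end{lemma}

\begin{proof}
Condition successively on $\mc{E}_{T-1},\dots,\mc{E}_0$. At stage $t$ only $H(0),\dots,H(t)$ occur. They can be taken out of the conditional expectation by localizing to the sets $\{\max_{s\le t}|H(s)|\le n\}\in\mc{E}_t$. Dropping the non-positive term containing $H(t)$ leaves
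\[
\E[Z|\mc{E}_t]\le v+\sum_{s<t}H(s)\cdot\E[\Delta S(s+1)|\mc{E}_t].
\]
The case $t=0$ gives the result.
\end{proof}

The second lemma limits what can be learned from a few observations. It combines a standard entropy argument with the following consequence of a theorem of Livshyts, Paouris and Pivovarov~\cite[Theorem 1.1]{LPP}. If a probability density on $\R^n$ is a product of one-dimensional densities bounded by $L$, then its marginal on any subspace of dimension $1\le m<n$ is bounded a.e.\ by $(\sqrt2L)^m$.

\begin{lemma}\label{lem:info}
Let $\xi$ be uniformly distributed on $(-1,1)^n$.
\begin{enumerate}
\item[(i)] If $W$ takes at most $K$ values, then $\E\big|\E[\xi|W]\big|^2\le\frac23\log K$.
\item[(ii)] Let $W=(W_1,\dots,W_m)$ with $W_k=u_k\cdot\xi+c_k$, where $u_k\in\R^n$ and $c_k\in\R$ are Borel functions of $W_1,\dots,W_{k-1}$. Then $\E\big|\E[\xi|W]\big|^2\le3m$.
\end{enumerate}
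\end{lemma}

\begin{proof}
Put $b(w):=\E[\xi|W=w]$. For $\theta\in\R^n$ we have
\[
\E e^{\theta\cdot\xi}=\prod_j\frac{\sinh\theta_j}{\theta_j}\le e^{|\theta|^2/6}.
\]

$(i)$ Jensen's inequality gives $P(W=w)e^{\theta\cdot b(w)}\le e^{|\theta|^2/6}$. With $\theta=3b(w)$ this reads $\frac32|b(w)|^2\le-\log P(W=w)$. Now average over $w$.

$(ii)$ The bound is trivial unless $1\le m<n$. By the Gram--Schmidt procedure, we may assume that $c_k=0$ and that $u_1,\dots,u_m$ are always orthonormal. If some $u_k$ lies in the span of its predecessors, we replace it by a Borel choice of a new orthogonal unit vector. This can only enlarge $\sigma(W)$, and hence the quantity to be bounded.

The set $\{W=w\}$ is now an affine subspace $A(w)$ of codimension $m$. Applying Fubini's theorem $m$ times gives $\int_{\R^n}F=\int_{\R^m}\big(\int_{A(w)}F\big)dw$ for Borel $F\ge0$. Let $p:=2^{-n}1_{(-1,1)^n}$. It follows that $W$ has density $f(w)=\int_{A(w)}p$, and that given $W=w$ the vector $\xi$ has density $p/f(w)$ on $A(w)$. In particular $b(w)\in A(w)$, so $|w|\le|b(w)|$.

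Fix $w$ with $f(w)>0$, and put $\theta:=3b(w)\in[-3,3]^n$. The density $p_\theta(x):=e^{\theta\cdot x}p(x)/\E e^{\theta\cdot\xi}$ is a product of densities bounded by $3/(1-e^{-6})$. Its $m$-dimensional marginals are thus at most $5^m$ a.e. They are lower semi-continuous by Fatou's lemma, so the bound holds everywhere. By Jensen's inequality,
\[
f(w)e^{3|b(w)|^2}\le\int_{A(w)}e^{\theta\cdot x}p(x)\le 5^m e^{\frac32|b(w)|^2}.
\]
Comparing $f$ with the standard normal density, Gibbs' inequality gives $\E[-\log f(W)]\le\frac m2\log2\pi+\frac12\E|W|^2$. Therefore
\[
\tfrac32\E|b(W)|^2\le m\log5+\tfrac m2\log2\pi+\tfrac12\E|b(W)|^2 .
\]
Since $\log5+\frac12\log2\pi<3$, the result follows.
\end{proof}

We can now describe the dual problem. Let $\mc{N}$ be the set of probability measures $Q\ll P$ with bounded density such that, for $0\le t\le T-1$,
\begin{equation}\label{eq:dual}
\begin{array}{lll}
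(i)&\E_Q[\Delta S_i(t+1)|\mc{D}_t]=0&\mbox{for } i\in I_2,\\[\smallskipamount]
(ii)&\E_Q[\Delta S_j(t+1)|\mc{G}^H_t]\le0&\mbox{for } j\in I_1\mbox{ and all admissible } H.
\end{array}
\end{equation}
Let $\mc{M}\subseteq\mc{N}$ be the set obtained by writing $\mc{D}_t$ for $\mc{G}_t^H$ in $(ii)$. It consists of the mixed martingale and super-martingale measures of \cite{Dahl} for the delayed filtration that have bounded density.

\begin{theorem}\label{thm:dual}
For every $B\in L^1$ we have $\beta(B)=\sup_{Q\in\mc{N}}\E_Q[B]$, where $\sup\emptyset=-\infty$. In particular, $\beta(B)=\sup_{Q\in\mc{M}}\E_Q[B]$ if $I_1=\emptyset$.
\end{theorem}

\begin{proof}
If $y=dQ/dP$ with $Q\in\mc{N}$, then $\pi(Z)\ge\E_Q[Z]$ by Lemma~\ref{lem:weak}. As $\pi(0)\le0$, we get $\pi^*(y)=0$.

Conversely, let $\pi^*(y)<\infty$. Testing with constants and with negative multiples of indicators shows that $y$ is the density of a probability measure $Q$. Testing with positive multiples of $G(H)$ shows that $\E_Q[G(H)]\le0$ for every bounded admissible $H$. We must show that $Q\in\mc{N}$.

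Let $H$ be admissible, $A\in\mc{G}_t^H$ and $h\in C$. Define $K(0):=T\one$ and $\Delta K(s):=\Delta H(s)/(1+|\Delta H(s)|)$. Then $K$ is bounded and non-negative. Each of its bills is a known positive multiple of the bill of $H$, so $\mc{G}^K_s=\mc{G}^H_s$ by induction. Consider the strategy equal to $\eps K(s)$ for $s<t$, to $1_Ah$ at $t$, and to $0$ afterwards. It is bounded and admissible for every $\eps>0$. Letting $\eps\to0$ gives
\[
\E_Q[1_A\,h\cdot\Delta S(t+1)]\le0 .
\]
This proves $(ii)$, and it proves $(i)$ with $\mc{G}^H_t$ in place of $\mc{D}_t$.

To pass to $\mc{D}_t$ we use the Cram\'er--Wold device. Any deterministic vectors $u_1,\dots,u_{t-1}$ are the first orders of an admissible strategy, because $H(0)$ can be taken large. Hence, for $i\in I_2$ and $A\in\mc{G}_t$,
\[
\E_Q\Big[1_A\,\Delta S_i(t+1)\exp\Big(\sqrt{-1}\sum_{s=1}^{t-1}u_s\cdot S(s)\Big)\Big]=0 .
\]
So the image of the signed measure $1_A\Delta S_i(t+1)\,dQ$ under $(S(1),\dots,S(t-1))$ has zero Fourier transform, and vanishes. A monotone class argument gives $(i)$.
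\end{proof}

The last step has no analogue for inequalities. A signed measure can have non-positive one-dimensional projections without being non-positive.

\begin{example}\label{ex:disc}\rm
Let $N=2$, $T=3$, $I_1=\{1,2\}$, $S(0)=(2,2)$, and let $\mc{G}_2$ be trivial. Let $\Delta S(1)$ be uniform on the unit disc and $\Delta S(2)=0$. Let $\Delta S(3)=(1,0)$ if $|\Delta S(1)|<\frac12$, and $\Delta S(3)=(-1,0)$ otherwise. Each $\mc{G}_2^H$ is generated by one linear functional of $S(1)$, and at most half of any chord of the disc lies in the inner disc. Hence $P\in\mc{N}$. However, $P\notin\mc{M}$, since $\Delta S(3)$ is $\mc{D}_2$-measurable.
\end{example}

\section{The main theorem}
\label{sec:main}

In this section $\mc{G}_t$ is trivial for $t<T$, so the bills are the seller's only information. We call the market \emph{uniform} if the increments $\Delta S_i(t)$ are independent and uniform on $(-1,1)$, and \emph{binomial} if they are independent and uniform on $\{-1,1\}$. We take $S_i(0)\ge T$ to keep prices non-negative. For $a\in[0,\infty)^N$, $a\neq0$, consider the book of calls
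\[
B_a:=\sum_{i=1}^Na_i\big(S_i(T)-S_i(0)\big)^+ .
\]
Put $\|a\|_{2/3}:=(\sum_ia_i^{2/3})^{3/2}$ and
\begin{equation}\label{eq:Phi}
\Phi_T(a):=\min\Big\{\sum_{i=1}^N\frac{a_iT}{\sqrt{1+n_i}}:\ n\in[0,\infty)^N,\ \sum_{i=1}^Nn_i\le T\Big\}.
\end{equation}
One may think of $n_i$ as the number of dates devoted to stock $i$.

\begin{theorem}\label{thm:main}
In the uniform market, for all $N$, $T$, $I_1$ and $a$,
\[
\frac{\Phi_T(a)}{400}\le\pi(B_a)\le\sqrt3\,\Phi_T(a),
\qquad
\frac{\sqrt T}{6}\sum_ia_i\le\beta(B_a)\le\frac{\sqrt{3T}}2\sum_ia_i .
\]
If $T\ge N$, then
\[
\frac{\sqrt T}{600}\,\|a\|_{2/3}\le\pi(B_a)\le\sqrt{3T}\,\|a\|_{2/3}.
\]
\end{theorem}

The dual value is too small to give the lower bound on $\pi$. We will instead build a separate measure against each strategy. It gives the stocks hidden trends, and there are too many trends for the bills to detect.

\medskip

\begin{proof}
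The proof consists of five claims.

\smallskip
\emph{Claim 1:} Let $0=t_0<\dots<t_m=T$ be dates with gaps at most $\ell$. Put $Z_j:=S_i(t_j)-S_i(0)$ and $Z_{-1}:=0$. One call on stock $i$ can be superhedged from capital $\frac12\sqrt{3\ell T}$ by holding, from $t_j$ to $t_{j+1}$, a non-negative amount that depends only on $Z_{j-1}$.

\smallskip
\emph{Proof of Claim 1:} For $r>0$, let $g(z):=(z+r)^2/(4r)$ on $[-r,r]$ and $g(z):=z^+$ elsewhere. Then $g(z)\ge z^+$ and $g(0)=r/4$. The derivative $g'$ is non-negative and $1/(2r)$-Lipschitz. With $d_j:=Z_j-Z_{j-1}$,
\[
g(Z_{j+1})-g(Z_j)-g'(Z_{j-1})d_{j+1}
\le\frac{1}{2r}\Big(\frac12d_{j+1}^2+|d_j||d_{j+1}|\Big)\le\frac{3\ell}{4r}|d_{j+1}|.
\]
Since $\sum_j|d_j|\le T$, the holdings $g'(Z_{j-1})$ superhedge from capital $r/4+3\ell T/(4r)$. Take $r=\sqrt{3\ell T}$.

\medskip
\emph{Claim 2:} The bounds on $\beta(B_a)$ hold.

\smallskip
\emph{Proof of Claim 2:} By Claim 1 with $\ell=1$, a single call can be hedged by trading only the underlying stock, using its price at the previous date. A non-zero order in one stock reveals that price. We can make every order non-zero by holding $\eps$ extra shares whenever the position would otherwise be unchanged. This costs at most $\eps T$. So each call has price at most $\frac12\sqrt{3T}$. The upper bound follows, as $\beta\le\pi$ and $\beta$ is sublinear by Theorem~\ref{thm:dual}.

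If $U=\sum_kc_k\xi_k$ with $\xi_k$ independent and uniform on $(-1,1)$, then $\E U^2=|c|^2/3$ and $\E U^4\le3(\E U^2)^2$. By H\"older's inequality,
\begin{equation}\label{eq:khin}
\E|U|\ge\frac{(\E U^2)^{3/2}}{(\E U^4)^{1/2}}\ge\frac{|c|}3 .
\end{equation}
Since $P\in\mc{N}$, we get $\beta(B_a)\ge\E[B_a]\ge\frac16\sqrt T\sum_ia_i$.

\medskip
\emph{Claim 3:} $\pi(B_a)\le\sqrt3\,\Phi_T(a)$.

\smallskip
\emph{Proof of Claim 3:} Let $n$ be feasible in \eqref{eq:Phi}. If $n_i<1$, leave the calls on stock $i$ unhedged. This costs $a_iT\le\sqrt2\,a_iT/\sqrt{1+n_i}$.

For each other stock, let $\ell_i$ be the smallest power of two with $\ell_i\ge T/n_i$. Then $\ell_i\le4T/(1+n_i)$ and $\sum_i1/\ell_i\le1$. As usual in periodic scheduling, we can give these stocks disjoint residue classes modulo $\ell_i$. Indeed, if they are treated in order of increasing $\ell_i$, the earlier classes occupy fewer than $\ell_i$ residues modulo $\ell_i$.

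After date $0$, trade stock $i$ only on the dates in its class, following $a_i$ times the hedge of Claim 1. Make these orders non-zero as in Claim 2. Each non-zero order involves one stock and reveals its price, so the strategy is admissible. Up to an arbitrarily small amount, stock $i$ requires capital $\frac12a_i\sqrt{3\ell_iT}\le\sqrt3\,a_iT/\sqrt{1+n_i}$.

\medskip
\emph{Claim 4:} $\pi(B_a)\ge\Phi_T(a)/400$.

\smallskip
\emph{Proof of Claim 4:} Let $H$ be admissible with $v+G(H)\ge B_a$ a.s. Write each $H(t)$ as a Borel function of $Y(1),\dots,Y(t-1)$. These functions define holdings and bills recursively along every price path. The hedging inequality holds for Lebesgue almost every array of increments in $(-1,1)^{NT}$. It therefore holds a.s.\ for any random increments with an absolutely continuous law on this cube.

\emph{Choice of time scales.} Put $q_i:=\max(1,\lambda a_i^{2/3})$, with $\lambda>0$ chosen so that $\sum_i(q_i-1)=T$. Then
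\[
\Psi:=\sum_i\frac{a_iT}{\sqrt{q_i}}\ge\Phi_T(a).
\]
We have $a_i\le(q_i/\lambda)^{3/2}$, with equality if $q_i>1$. Thus $\Psi/T\ge\lambda^{-3/2}\sum_{q_i>1}q_i\ge\lambda^{-3/2}T$, and
\begin{equation}\label{eq:weights}
\sum_i\frac{a_i^2}{q_i^2}\le\lambda^{-3/2}\,\frac\Psi T\le\frac{\Psi^2}{T^3}.
\end{equation}
Let $\kappa:=3$ and $k_i:=\min(T,\lceil36\kappa q_i\rceil)\le37\kappa q_i$. For each $i$, divide $\{0,\dots,T-1\}$ into $k_i$ intervals $J$ whose cardinalities $|J|$ differ by at most one. Then
\begin{equation}\label{eq:blocks}
|J|-1\le\frac{T}{36\kappa q_i},\qquad\sum_J|J|^2\ge\frac{T^2}{37\kappa q_i}.
\end{equation}

\emph{The price process.} On an auxiliary probability space, take independent uniform variables on $(-1,1)$: one trend $\xi_{i,J}$ for each stock $i$ and each of its intervals $J$, and noise variables $\eta_i(t)$, $1\le t\le T$. Define recursively
\[
\mc{E}_t:=\sigma\big(\eta(s),Y(s):1\le s<t\big),\qquad\hat\xi_{i,J}(t):=\E[\xi_{i,J}|\mc{E}_t],
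\]
\begin{equation}\label{eq:adversary}
\Delta S_i(t+1):=\tfrac13\big(\xi_{i,J}-\hat\xi_{i,J}(t)+\eta_i(t+1)\big)\quad\mbox{for } t\in J.
\end{equation}
Here $Y$ denotes the bills of the given strategy along this path. The recursion is not circular, since $\mc{E}_t$ involves prices only up to date $t-1$.

The increments lie in $(-1,1)$. Given $\xi$ and $\eta(1),\dots,\eta(t)$, the vector $\Delta S(t+1)$ has a bounded density, so the joint law of the increments is absolutely continuous. Also, $H$ is $(\mc{E}_t)_t$-adapted and $\E[\Delta S(t+1)|\mc{E}_t]=0$. Lemma~\ref{lem:weak} gives
\begin{equation}\label{eq:v}
v\ge\E[B_a]=\frac12\sum_ia_i\,\E|S_i(T)-S_i(0)|=\frac16\sum_ia_i\,\E|U_i+V_i-R_i|,
\end{equation}
where
\[
U_i:=\sum_J|J|\xi_{i,J},\quad V_i:=\sum_{t=1}^T\eta_i(t),\quad R_i:=\sum_JR_{i,J},\quad R_{i,J}:=\sum_{t\in J}\hat\xi_{i,J}(t).
\]
Since $\E[V_i|\xi]=0$, Jensen's inequality, \eqref{eq:khin} and \eqref{eq:blocks} give
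\begin{equation}\label{eq:U}
\sum_ia_i\,\E|U_i+V_i|\ge\sum_ia_i\,\E|U_i|\ge\frac{\Psi}{3\sqrt{37\kappa}}.
\end{equation}

\emph{What the seller learns.} Put $\gamma_i:=\sum_J\E[\hat\xi_{i,J}(T)^2]$. Freeze $\eta$, which is independent of $\xi$. Then $\Delta H(t)$ is a Borel function of the earlier bills. By \eqref{eq:adversary}, $S(t)$ is a fixed linear function of $\xi$ plus a Borel function of the earlier bills. Hence $Y(1),\dots,Y(T-1)$ have the form required in Lemma~\ref{lem:info}$(ii)$. Integrating over $\eta$, we get
\begin{equation}\label{eq:budget}
\sum_i\gamma_i\le\kappa T .
\end{equation}

Let $s$ be the first date of an interval $J$ of stock $i$. The trend $\xi_{i,J}$ is first used in $\Delta S_i(s+1)$, so it is independent of $\mc{E}_s$. The martingale $\hat\xi_{i,J}$ therefore vanishes at $s$. Consequently
\[
\E[R_{i,J}|\mc{E}_s]=0,\qquad\|R_{i,J}\|_{L^2}\le(|J|-1)\,\|\hat\xi_{i,J}(T)\|_{L^2}.
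\]
The terms $R_{i,J'}$ from earlier intervals are $\mc{E}_s$-measurable, so the summands of $R_i$ are orthogonal. By \eqref{eq:blocks}, $\|R_i\|_{L^2}\le T\sqrt{\gamma_i}/(36\kappa q_i)$. The Cauchy--Schwarz inequality, \eqref{eq:weights} and \eqref{eq:budget} now yield
\begin{equation}\label{eq:R}
\sum_ia_i\,\E|R_i|\le\frac{T}{36\kappa}\cdot\frac{\Psi}{T^{3/2}}\cdot\sqrt{\kappa T}=\frac{\Psi}{36\sqrt\kappa}.
\end{equation}
Inserting \eqref{eq:U} and \eqref{eq:R} in \eqref{eq:v}, we obtain
\begin{equation}\label{eq:final}
v\ge\frac16\Big(\frac1{3\sqrt{37}}-\frac1{36}\Big)\frac{\Psi}{\sqrt\kappa}\ge\frac{\Phi_T(a)}{225\sqrt\kappa}.
\end{equation}
As $225\sqrt3<400$, Claim 4 follows.

\medskip
\emph{Claim 5:} If $T\ge N$, then $\sqrt{T/2}\,\|a\|_{2/3}\le\Phi_T(a)\le\sqrt T\,\|a\|_{2/3}$.

\smallskip
\emph{Proof of Claim 5:} For the upper bound, take $n_i=Ta_i^{2/3}/\sum_ja_j^{2/3}$. For the lower bound, use $\sum_i(1+n_i)\le2T$ and H\"older's inequality,
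\[
\sum_ia_i^{2/3}\le\Big(\sum_i\frac{a_i}{\sqrt{1+n_i}}\Big)^{2/3}\Big(\sum_i(1+n_i)\Big)^{1/3}.
\]
Since $400\sqrt2<600$, the five claims prove the theorem.
\end{proof}

By Claim 2 and its proof, a position of $a_i$ calls on one stock has price of order $a_i\sqrt T$. This gives the two-thirds law in the form stated in the introduction. For equal positions, $\Phi_T(\one)=NT/\sqrt{1+T/N}$, and so
\[
\frac{\pi(B_{\one})}{\beta(B_{\one})}\asymp\sqrt{\min(N,T)} .
\]
The proof also identifies a hedge that is optimal up to a constant factor. When $T\ge N$, it trades one stock at a time on a fixed timetable, with frequencies roughly proportional to $a_i^{2/3}$. Basket orders, adaptive timetables and short sales can improve on it by only a constant factor.

\begin{remark}\rm
The price $\pi$ depends only on the null sets of $P$. The bounds on $\pi$ therefore hold whenever the joint law of the increments is equivalent to Lebesgue measure on the cube. For increments in $(-\sigma_i,\sigma_i)$, a change of units replaces $a_i$ by $a_i\sigma_i$.
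\end{remark}

\begin{remark}\rm
Trends that persist over blocks of dates are also used in the lower bound of Dolinsky and Zouari~\cite{DZ}. There the block length is set by the given delay, and one measure works against all strategies. Here each stock has its own block length, and the measure depends on the strategy. Subtracting the observer's estimate in \eqref{eq:adversary} resembles the way the insider conceals information in Kyle~\cite{Kyle}.
\end{remark}

Theorem~\ref{thm:strong} below shows that the binomial market has no duality gap, because one generic real order reveals all prices. This requires orders of very high precision, as the next result shows.

\begin{theorem}\label{thm:binomial}
In the binomial market, let $H$ be admissible with $v+G(H)\ge B_a$. Suppose that $\Delta H(t)\in\mathbb{Z}^N$ and $\sum_i|\Delta H_i(t)|\le M$ for $1\le t\le T-1$, where $M\ge1$. Then
\[
v\ge\frac{\Phi_T(a)}{225\sqrt{\log(2MT+1)}} .
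\]
\end{theorem}

\begin{proof}
Repeat the proof of Claim 4 with $\kappa:=\log(2MT+1)>1$ and $\mc{E}_t:=\sigma(Y(s):1\le s<t)$. Given $\xi$ and the path up to $t$, draw the increments $\Delta S_i(t+1)\in\{-1,1\}$ independently with means $\frac13(\xi_{i,J}-\hat\xi_{i,J}(t))$. Let \eqref{eq:adversary} now define $\eta_i(t+1)$. We still have $\E[\Delta S(t+1)|\mc{E}_t]=0$ and $\E[V_i|\xi]=0$. The hedging inequality holds on every path, since every path has positive $P$-probability.

Given the earlier bills, $\Delta H(t)$ is known and $Y(t)-\Delta H(t)\cdot S(0)$ is an integer in $[-MT,MT]$. So the sequence of bills takes at most $(2MT+1)^T$ values, and Lemma~\ref{lem:info}$(i)$ gives \eqref{eq:budget}. The remaining steps leading to \eqref{eq:final} are unchanged.
\end{proof}

\section{Strong duality}
\label{sec:strong}

We return to the general market of Section~\ref{sec:model} and ask when one bill is worth as much as the whole price list. Let $\mu$ be a probability measure on $\R^N$. A vector $u$ \emph{reveals} $\mu$ if there is a Borel map $f:\R\to\R^N$ with $f(u\cdot x)=x$ for $\mu$-a.e.\ $x$. We call $\mu$ \emph{readable} if the vectors that reveal it are dense in $\R^N$. Every measure carried by a line is readable. Further examples come from the following special case of \cite[Theorem 1.4]{BGS}.

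\begin{theorem}\label{thm:BGS}
{\rm(Bara\'nski, Gutman and \'Spiewak)} Let $\mu$ be carried by a Borel set of one-dimensional Hausdorff measure zero. Then for Lebesgue almost every $u$, the map $x\mapsto u\cdot x$ is injective on a Borel set of full $\mu$-measure.
\end{theorem}

An injective Borel map has a Borel inverse on its image, so these measures are readable. They include all discrete measures, and all measures carried by a set of Hausdorff dimension less than one.

Fix a sequence $(f_k)$ that is dense in $C(\R;\R^N)$ for locally uniform convergence, and put
\begin{equation}\label{eq:rho}
\rho(\mu,u):=\inf_k\int\min\big(1,|f_k(u\cdot x)-x|\big)\,\mu(dx).
\end{equation}
This function is jointly measurable, and upper semi-continuous in $u$. By Lusin's theorem, the infimum is unchanged if it is taken over all Borel maps. Passing to an a.e.\ convergent subsequence shows that $\rho(\mu,u)=0$ exactly when $u$ reveals $\mu$.

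By \emph{no arbitrage under full information} we mean that $G(H)\ge0$ a.s.\ implies $G(H)=0$ a.s., for all $C$-valued $(\mc{F}_t)_t$-adapted $H$.

\begin{theorem}\label{thm:strong}
Suppose that for $1\le t\le T-2$ the conditional law $\mu_t$ of $S(t)$ given $\mc{D}_t$ is a.s.\ readable. Then $\pi=\pi_{\mc{D}}$. If in addition there is no arbitrage under full information, then for every $B\in L^1$,
\[
\pi(B)=\beta(B)=\sup_{Q\in\mc{M}}\E_Q[B].
\]
\end{theorem}

\begin{proof}
Let $K$ be a $C$-valued $(\mc{D}_t)_t$-adapted strategy and $\eps>0$. The seller will buy a small reserve of every stock at date $0$, and sell parts of it so as to make her orders revealing.

For $1\le t\le T-2$, the set of pairs $(\omega,\delta)\in\Omega\times(0,\eps)^N$ with $\rho(\mu_t,\Delta K(t)-\delta)=0$ belongs to $\mc{D}_t\otimes\mc{B}(\R^N)$. Almost all its sections are non-empty. The measurable selection theorem \cite[Theorem III.22]{CV} gives a $\mc{D}_t$-measurable selection $\delta(t)$. Put $\delta(T-1):=0$ and
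\[
H(t):=K(t)+\eps T\one-\sum_{s=1}^t\delta(s).
\]
Then $H(t)-K(t)$ has non-negative coordinates, so $H$ is $C$-valued.

We show by induction that $\mc{G}^H_t=\mc{D}_t$ for $t\le T-1$. This is clear for $t\le1$. Suppose it holds for some $1\le t\le T-2$. Let $k_n$ be the first index for which the integral in \eqref{eq:rho}, with $\mu=\mu_t$ and $u=\Delta H(t)$, is less than $2^{-n}$. Then $k_n$ is $\mc{D}_t$-measurable, and
\[
\E\big[\min\big(1,|f_{k_n}(Y(t))-S(t)|\big)\big]\le2^{-n}.
\]
Hence $f_{k_n}(Y(t))\to S(t)$ a.s. So $S(t)$ is $\mc{G}^H_{t+1}$-measurable, which completes the induction. In particular, $H$ is admissible.

Summation by parts and non-negativity of the prices give
\begin{align*}
G(H)-G(K)&=-\eps T\one\cdot S(0)+\sum_{t=1}^{T-1}\delta(t)\cdot S(t)+\big(H(T-1)-K(T-1)\big)\cdot S(T)\\
&\ge-\eps T\one\cdot S(0).
\end{align*}
Letting $\eps\to0$ shows that $\pi\le\pi_{\mc{D}}$, so the two prices are equal. Under the additional assumption, Theorems~\ref{thm:dual} and~\ref{thm:fixed} give
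\[
\sup_{Q\in\mc{M}}\E_Q[B]\le\beta(B)\le\pi(B)=\pi_{\mc{D}}(B)=\sup_{Q\in\mc{M}}\E_Q[B].
\]
\end{proof}

The hypothesis of readability is first needed when $T=3$. The next result shows that it is then the exact condition, once the market has enough later randomness.

\begin{theorem}\label{thm:converse}
Let $T=3$, $I_1=\emptyset$, let $\mc{G}_2$ be trivial and let $(\mc{F}_t)_t$ be generated by $S$. Suppose that $S(1)$ has a compactly supported law $\mu$ on $[2,\infty)^N$ with mean $S(0)$. Suppose that $\Delta S(2)$ and $\Delta S(3)$ are uniform on $\{-1,1\}^N$, and that the three increments are independent. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ is readable;
\item[(ii)] $\pi(B)=\beta(B)$ for all bounded $B$;
\item[(iii)] $\pi$ is subadditive on bounded claims.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $S$ is a martingale, $(i)\Rightarrow(ii)$ follows from Theorem~\ref{thm:strong}. Theorem~\ref{thm:dual} gives $(ii)\Rightarrow(iii)$.

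Assume $(iii)$. Fix $u\in\R^N$ and consider
\[
B:=u\cdot\Delta S(2)+S(1)\cdot\Delta S(3)=(u-\one)\cdot\Delta S(2)+\sum_i\big(\Delta S_i(2)+S_i(1)\Delta S_i(3)\big).
\]
The first term on the right is the gain of a deterministic strategy. The $i$-th summand is the gain from holding $0$, $1$ and then $S_i(1)$ shares of stock $i$. This strategy is admissible, because its first bill is $S_i(1)$. Hence $\pi(B)\le0$.

Let $\eps>0$, and choose an admissible $H$ with $\eps+G(H)\ge B$. Then $H(0)$ and $H(1)$ are constant, and $H(2)$ is a Borel function of $Y(1)$. Taking the least favourable signs in $\Delta S(2)$ and $\Delta S(3)$ gives
\[
|H(1)-u|+|H(2)-S(1)|\le\eps+H(0)\cdot\Delta S(1)\quad\mbox{a.s.}
\]
As $\E[\Delta S(1)]=0$, it follows that
\[
|H(1)-u|+\E|H(2)-S(1)|\le\eps,\qquad\E|H(0)\cdot\Delta S(1)|\le2\eps .
\]
Let $h$ be the orthogonal projection of $H(0)$ on the linear span of the support of $\Delta S(1)$. On this space $x\mapsto\E|x\cdot\Delta S(1)|$ is a norm. So $|h|\le c\eps$, where $c$ depends only on $\mu$.

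Put $u':=H(1)-h$. Then $|u'-u|\le(1+c)\eps$, and $u'\cdot S(1)$ differs from $Y(1)$ by a constant. Thus $H(2)$ is a Borel function of $u'\cdot S(1)$, and $\rho(\mu,u')\le\eps$. Since $u$ and $\eps$ are arbitrary, each of the open sets $\{\rho(\mu,\cdot)<1/n\}$ is dense. By Baire's theorem so is their intersection, which proves $(i)$.
\end{proof}

\begin{remark}\rm
Dahl~\cite{Dahl} asks whether her pricing problem, which is linear, can have a duality gap. That is a separate question. The gaps found here come from the dependence of the information on the strategy.
\end{remark}

\begin{example}\rm
A law of dimension exactly one can make hedging useless. Let $N=2$, $T=3$, $I_1=\emptyset$, $S(0)=(3,3)$, and let $\mc{G}_2$ be trivial. Let the three increments be independent and uniform on the unit circle, and consider
\[
B:=1+\Delta S(1)\cdot\Delta S(3)\in[0,2].
\]
Since $\Delta S(1)$ is $\mc{D}_2$-measurable and $P\in\mc{M}$, Theorem~\ref{thm:dual} gives $\beta(B)=1$. We show that $\pi(B)=2$.

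Let $H$ be admissible with $v+G(H)\ge B$, and let $e$ be a unit vector orthogonal to the constant order $\Delta H(1)$. Let $Q_\eps$ be $P$ conditioned on the event
\[
(e\cdot\Delta S(1))(e\cdot\Delta S(3))>1-\eps .
\]
By symmetry, the first two increments have mean zero under $Q_\eps$. Reflecting $\Delta S(1)$ in the line $e^\perp$ while changing the sign of $\Delta S(3)$ preserves both $Q_\eps$ and $Y(1)$. Hence $\E_{Q_\eps}[\Delta S(3)|\mc{G}_2^H]=0$. Lemma~\ref{lem:weak} gives $v\ge\E_{Q_\eps}[B]$, and the right side tends to $2$ as $\eps\to0$.
\end{example}

\section{Conclusions}
\label{sec:end}

When short selling is allowed, the dual problem cannot tell a seller who reads her cash account from one who receives all prices one period late. If the conditional laws of the prices are readable, the two sellers do charge the same. In the uniform market they do not. There the options in a book compete for a single measurement per date, and their prices combine by a two-thirds law.

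Some questions remain. Our constants are far from sharp, and we do not know whether $\pi(B_a)/\sqrt T$ converges as $T\to\infty$. By Theorem~\ref{thm:main}, for large $N$ a limit cannot be a sublinear expectation such as the one in \cite{DZ}. It would also be interesting to find the size of the gap for singular laws of dimension between $1$ and $N$.

\appendix

\section{Duality for the delayed filtration}

For $I_1=\emptyset$, the following result is a consequence of the closedness theorem in \cite{KS}. We adapt that argument to short selling constraints. We use the random subsequence lemma of \cite{KSnote}: if $\R^N$-valued random variables $h_n$ are measurable for some $\sigma$-algebra and $\liminf_n|h_n|<\infty$ a.s., then they converge a.s.\ along a random subsequence that is measurable for the same $\sigma$-algebra.

\begin{theorem}\label{thm:fixed}
If there is no arbitrage under full information, then $\pi_{\mc{D}}(B)=\sup_{Q\in\mc{M}}\E_Q[B]$ for every $B\in L^1$.
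\end{theorem}

\begin{proof}
Let $\mc{K}_t$ be the convex cone of random variables that are dominated by the gain from $t$ to $T$ of a $C$-valued $(\mc{D}_s)_s$-adapted strategy. We show by backward induction that $\mc{K}_t$ is closed in probability. This is clear for $\mc{K}_T$, which consists of the non-positive variables.

Assume that $\mc{K}_{t+1}$ is closed, and put $X:=\Delta S(t+1)$. Let $\Pi$ be the orthogonal projection on the range of $\E[XX^\top/(1+|X|^2)|\mc{D}_t]$. Then $\Pi X=X$, and a $\mc{D}_t$-measurable $h$ satisfies $h\cdot X=0$ a.s.\ only if $\Pi h=0$. The random cone $\Pi C$ is finitely generated, hence closed. By measurable selection, $\mc{D}_t$-measurable positions in $C$ and in $\Pi C$ produce the same gains $h\cdot X$.

Let $Z_n=h_n\cdot X+Z_n'\to Z$ a.s., where $h_n\in\Pi C$ is $\mc{D}_t$-measurable and $Z_n'\in\mc{K}_{t+1}$. The cone $\mc{K}_{t+1}$ is stable under non-negative $\mc{D}_t$-measurable factors, and under $\mc{D}_t$-measurable choices from a sequence. Put $A:=\{|h_n|\to\infty\}$. Multiply by $1_A/(1+|h_n|)$ and pass to a random subsequence. This gives a $\mc{D}_t$-measurable $\bar h\in\Pi C$ with $|\bar h|=1_A$ and $-\bar h\cdot X\in\mc{K}_{t+1}$.

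A fully informed trader can run the corresponding strategy from date $t+1$ on the event $\{\bar h\cdot X<0\}\in\mc{F}_{t+1}$ alone. Absence of arbitrage forces $\bar h\cdot X\ge0$, and then $\bar h\cdot X=0$. Thus $\bar h=\Pi\bar h=0$, so $P(A)=0$. Along a random subsequence, $h_n$ therefore converges to some $h\in\Pi C$, and $Z-h\cdot X\in\mc{K}_{t+1}$. Hence $Z\in\mc{K}_t$.

Now let $v<\pi_{\mc{D}}(B)$. Then $B-v$ lies outside the closed convex cone $\mc{K}_0\cap L^1$. By the Hahn--Banach theorem there is $y\in L^\infty$ with $\E[y(B-v)]>0$ and $\E[yZ]\le0$ for all $Z$ in this cone. The cone contains all non-positive integrable variables, and all $1_A\,h\cdot\Delta S(t+1)$ with $A\in\mc{D}_t$ and $h\in C$. So $y/\E[y]$ is the density of some $Q\in\mc{M}$, and $\E_Q[B]>v$. The opposite inequality follows from Lemma~\ref{lem:weak}.
\end{proof}

\end{document}
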